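# Equilibrium flows with prescribed dynamics: the choice of the metric in generic mean field games with at least five actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equilibrium flow of a mean field game is the small step limit of the relaxed best reply scheme. It depends on a distance chosen on the mixed strategies. We study what this choice can achieve in static one-population games with smooth costs and finitely many actions, at least five. We assume that the equilibria are finitely many and that a non-integrability condition holds; both properties are generic.

Consider a smooth vector field that vanishes exactly at the equilibria, with the same indices, and points strictly inward at the other boundary points. We realize it, up to a small homeomorphism and a short initial transient, as the equilibrium flow of a game-dependent geodesic distance that is Riemannian away from the equilibria. Hence the equilibrium is unique if and only if some distance makes all flows converge to one point. When all indices are $\pm1$, any equilibrium of index $+1$ can be made asymptotically stable with a basin of full measure.

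For a unique interior equilibrium with generic linearization, a bi-Lipschitz distance makes the scheme with a small fixed step converge geometrically from every initial state. Metrics that are smooth at the equilibrium meet a further obstruction in $\mathbb Z/2$. The realization theorem is false for three actions; the case of four is left open.

Keywords: equilibrium flows; mean field games; best reply; equilibrium index; h-principle

## 1 Introduction

Let $\mathcal X$ be the simplex of probability laws on $N$ actions and let $F:\mathcal X\to\mathbb R^N$ be of class $C^\infty$. An individual who plays $y$ while the population plays $x$ pays $\mathcal C(y,x)=\sum_i y_iF_i(x)$. A state $x$ is a Nash-MFG equilibrium if it minimizes $\mathcal C(\cdot,x)$. Given a distance $\mathsf d$ on $\mathcal X$, Turinici [22] defines the *equilibrium flow*

$$\partial_tx_t+\nabla_1\mathcal C(x_t,x_t)=0, \tag{1}$$

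and obtains it as the limit of the *relaxed best reply* scheme

$$x^\tau_{k+1}\in\operatorname*{argmin}_{y\in\mathcal X}\ \frac{\mathsf d(y,x_k^\tau)^2}{2\tau}+\mathcal C(y,x_k^\tau). \tag{2}$$

The equilibria do not depend on $\mathsf d$, but (1) and (2) do. We ask which dynamics can be obtained, for a fixed game, by choosing $\mathsf d$.

We answer under two generic assumptions, for $N\ge5$. The first is that the equilibria are finitely many. The second is a non-integrability condition, which excludes in particular potential games. The distances are allowed to be singular at the equilibria.

- The indices of the equilibria are the only constraint on the long time dynamics (Theorem 1).
- A unique equilibrium attracts all flows for a suitable distance. When all indices are $\pm1$, all flows can be made to converge, and the stable equilibria can be any nonempty set of equilibria of index $+1$ (Theorem 2).
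- If the equilibrium is unique, interior and has a generic linearization, the scheme (2) with a small fixed step can be made to converge globally at a geometric rate (Theorem 3).
- With smooth metrics, any locally attracting equilibrium can be given a basin of nearly full volume. For a unique interior equilibrium that is linearly stable, global convergence is decided by an invariant in $\mathbb Z/2$ (Theorem 4).

These are existence results. The distances are built from the game and its equilibria, so they do not provide a way to compute an unknown equilibrium. We do not treat several populations with a product metric.

### 1.1 Motivation and literature review

In [22] the distance is adapted to each application. Exponential convergence is proved there when a convexity constant exceeds a coupling constant, and this is proposed as a way to prove uniqueness. Conger, Hoffmann and Savaré [2] develop a general theory under a dissipativity condition. A distance fixed in advance can fail, as Mourrat and Pillaud-Vivien [18] show for Wasserstein descent-ascent in a zero-sum game. This leaves open whether a good distance exists whenever the equilibrium is unique. Theorem 2 answers this question in our setting. We do not claim that our distances satisfy the convexity assumptions of [2, 22].

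For Riemannian distances, (1) is the dynamics of Hofbauer and Sigmund [12] and of Mertikopoulos and Sandholm [16]. The latter prove global convergence in potential games and, for Hessian metrics, in strictly monotone games. The work closest to ours is that of Mahesh, Zhang, Benjamin and Zardini [14]. They choose a metric that stabilizes one equilibrium and destabilizes another by acting on the linearizations, and they observe large basins numerically. Our results concern the global phase portrait.

It is classical that an asymptotically stable equilibrium has index $+1$, see [13] and Demichelis and Ritzberger [4]. Hofbauer [11] proposed that the equilibria of index $+1$ are the ones that can be sustained or learned. Govindan, Laraki and Pahl [6] proved a static form of this principle, in which strategies are added to the game. Theorem 2 is a dynamic and global form for one population, in which the game is unchanged. It is compatible with the impossibility theorems of [9], on uncoupled dynamics, and of [17], on a game with a continuum of equilibria.

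The main tool is Proposition 1. In dimension at least four, a small diffeomorphism brings a non-integrable 1-form uniformly close to any form homotopic to it. We are not aware of this statement in the literature. Its proof combines fast oscillations in the manner of Nash [19] and Gromov [8], the return method of Coron [3], and an argument from the orbit theorem of Sussmann [20]. Martínez-Aguinaga and del Pino [15] prove related flexibility results for individual transverse curves. In dimension three such approximations are obstructed, by Eliashberg and Thurston [5].

## 2 Theoretical results

### 2.1 Basic reminders and assumptions

We identify the affine hull of $\mathcal X$ isometrically with $\mathbb R^n$, $n=N-1$, and covectors with vectors when convenient. Let $\mathcal E$ be the set of equilibria and $c$ the barycenter of $\mathcal X$. We put$$M=\mathcal X\setminus\mathcal E,\qquad\partial M=\partial\mathcal X\setminus\mathcal E,\qquad r(x)=\operatorname{dist}(x,\mathcal E).$$

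The game is encoded by the 1-form $\alpha=\sum_iF_i\,dx_i$, since $\mathcal C(y,x)-\mathcal C(x,x)=\alpha_x(y-x)$. This form has no zero on $M$.

A 1-form $\beta$ on an open set of $\mathbb R^n$ is called *non-integrable* if $\{\beta\wedge d\beta=0\}$ contains no submanifold of dimension $n-2$. This property is preserved by diffeomorphisms. Our standing assumptions, whose genericity is checked in section 3.1, are:

$(\mathbf H_1)$ $N\ge5$ and $\mathcal E$ is finite.

$(\mathbf H_2)$ The form $\alpha$ is non-integrable in the interior of $\mathcal X$.

A vector field $Z$ is *improving* if $\alpha(Z)<0$ on $M$. Inward fields and indices are recalled in appendix A.

An improving field is the steepest descent direction for some metric (compare [1]). Indeed, if $g$ is a scalar product and $\beta(v)<0$, then

$$g[v,\beta]=g-\frac{gv\otimes gv}{g(v,v)}-\frac{\beta\otimes\beta}{\beta(v)} \tag{3}$$

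is a scalar product that maps $v$ to $-\beta$. It equals $g$ when $\beta=-gv$.

### 2.2 Definition of admissible distances and their flows

Following [22, Definition 2], an absolutely continuous curve is an *equilibrium flow* if, for $s=0$ and for almost every $s>0$, and for all $t\ge s$,

$$\Upsilon(x,s,t)+\frac12\int_s^t\Big(|x'_u|^2+|\nabla_1\mathcal C|^2(x_u,x_u)\Big)du\le0. \tag{4}$$

Here $|x'|$ is the metric derivative and $|\nabla_1\mathcal C|$ is the descending slope in the first argument. The term $\Upsilon$ is the lower limit of the sums $\sum_k\alpha_{x_{t_k}}(x_{t_{k+1}}-x_{t_k})$ over subdivisions of $[s,t]$ whose mesh tends to zero.

**Definition 1** *A geodesic distance $\mathsf d$ on $\mathcal X$ is admissible if:*

- *it induces the usual topology;*
- *near each point of $M$ it is the distance of a smooth Riemannian metric $g$ on $M$;*
- *the velocity field $V_g=-g^{-1}\alpha$ is strictly inward on $\partial M$, and none of its trajectories reaches $\mathcal E$ in finite time, forward or backward.*

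**Lemma 1** *Let $\mathcal E$ be finite and $\mathsf d$ admissible. Exactly one equilibrium flow starts from each $x_0\in\mathcal X$. It is constant if $x_0\in\mathcal E$ and solves $\dot x=V_g(x)$ otherwise. As $\tau\to0$, the scheme (2) converges to it on bounded time intervals.*

**Proof** On $M$ the slope equals $|V_g|_g$, because $V_g$ is inward. On a compact time interval spent in $M$ we have $\Upsilon=\int\alpha(\dot x)$, so the left side of (4) equals $\frac12\int|\dot x-V_g|_g^2$. On $\mathcal E$ the slope vanishes. Since trajectories neither reach nor leave $\mathcal E$, this identifies the flows.

The scheme is constant on $\mathcal E$. Let $x$ range in a compact subset of $M$, and let $y$ be the result of one step from $x$. Comparison with $x$ gives $\mathsf d(y,x)^2\le2\tau|\alpha_x||y-x|$. Hence $y$ is close to $x$, and then $|y-x|=O(\tau)$. For such $y$,

$$\mathsf d(y,x)^2=|y-x|_{g(x)}^2+O(\tau^3).$$

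Up to a constant, the function minimized in (2) is therefore

$$\frac1{2\tau}|y-x-\tau V_g(x)|^2_{g(x)}+O(\tau^2).$$

Moreover $x+\tau V_g(x)\in\mathcal X$ for small $\tau$. It follows that

$$y=x+\tau V_g(x)+O(\tau^{3/2}), \tag{5}$$

and Gronwall's lemma concludes. ■

### 2.3 Flexibility of non-integrable forms

In this section $U\subset\mathbb R^n$ is open, $n\ge4$, and all forms are smooth. The first lemma adds a prescribed term to a form by means of a diffeomorphism.

**Lemma 2** *Let $\beta$ be non-integrable on $U$, let $\ell$ be a linear function and let $a\in C_c^\infty(U)$. Suppose that $\beta\wedge d\ell\ne0$ on $K=\operatorname{supp}a$. For every $\varepsilon>0$ there is a diffeomorphism $\phi$ with compact support in $U$ such that*

$$|\phi-\mathrm{id}|<\varepsilon,\qquad|\phi^*\beta-\beta-a\,d\ell|<\varepsilon .$$

**Proof** We shrink $U$ around $K$ so that $\beta$ is bounded and $|\beta\wedge d\ell|$ is bounded below.

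**Step 1** We find $u$, arbitrarily $C^1$-close to $\ell$, such that the distribution $\mathcal D=\ker\beta\cap\ker du$, of rank $n-2$, has no integral manifold of that dimension.

Cover $\{\beta\wedge d\beta\ne0\}$ by countably many open sets $O_k$, each carrying pointwise independent fields $E_1,E_2,E_3\in\ker\beta$ with $d\beta(E_1,E_2)\ne0$. This is where $n\ge4$ is used. The kernel of $d\beta$ on their span is generated by

$$W_k=d\beta(E_2,E_3)E_1+d\beta(E_3,E_1)E_2+d\beta(E_1,E_2)E_3\ne0 .$$

The equations $W_ku=W_k^2u=\dots=W_k^{n+1}u=0$ define a submanifold of codimension $n+1$ in the space of jets over $O_k$. By Thom's transversality theorem [10], we can choose $u$ so that, for every $k$, they hold simultaneously at no point.

Suppose that $\Sigma$ is an integral manifold of $\mathcal D$. By non-integrability it meets some $O_k$. There $T\Sigma$ is a hyperplane of $\ker\beta$ on which $d\beta$ vanishes. Its intersection with the span of $E_1,E_2,E_3$ is isotropic and has dimension at least two, so it contains $W_k$. Thus $W_k$ is tangent to $\Sigma\cap O_k$, where $u$ is locally constant. All the $W_k^iu$ vanish there, a contradiction.

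**Step 2** We construct a smooth loop $(h_\theta)_{\theta\in\mathbb R/\mathbb Z}$ of diffeomorphisms, supported in a compact subset of $U$ and arbitrarily $C^1$-close to the identity, such that

$$u\circ h_\theta=u,\qquad\beta(\partial_\theta h_\theta)=0. \tag{6}$$

We also require that, at every point near $K$, the hyperplanes $\mathcal D_\theta=h_\theta^*\mathcal D$ of $\ker du$ are not all equal.

Fix $x\in K$ and compactly supported sections $E_1,\dots,E_{n-2}$ of $\mathcal D$ that form a basis at $x$. For $t\in\mathbb R^{n-2}$ put

$$h^t=e^{t_{n-2}E_{n-2}}\circ\dots\circ e^{t_1E_1}.$$

With $t'=(t_1,\dots,t_j,0,\dots,0)$ we have

$$\partial_{t_j}h^t(x)=Dh^t(x)\,[Dh^{t'}(x)]^{-1}E_j(h^{t'}(x)).$$

If $Dh^t(x)$ mapped $\mathcal D_x$ onto $\mathcal D_{h^t(x)}$ for all small $t$, then $t\mapsto h^t(x)$ would parametrize an integral manifold. So there are arbitrarily small $t$ with $(h^t)^*\mathcal D\ne\mathcal D$ at $x$, and hence near $x$.

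Go from the identity to $h^t$ by running the flows one after the other, and return along the same path. Finitely many such loops serve all of $K$. We concatenate them with a smooth parametrization.

**Step 3** Put $\beta_\theta=h_\theta^*\beta$, so that $\mathcal D_\theta=\ker\beta_\theta\cap\ker du$. Near $K$, let $v_\theta\in\ker du$ be the vector orthogonal to $\mathcal D_\theta$ with $\beta_\theta(v_\theta)=1$. Let $P_\theta$ be the orthogonal projection onto $\mathcal D_\theta$. The $\mathcal D_\theta$ span $\ker du$, so $G=\int_0^1P_\theta\,d\theta$ is invertible on $\ker du$. Define

$$z_\theta=v_\theta-P_\theta G^{-1}\int_0^1v_s\,ds,\qquad w_\theta=a\int_0^\theta z_s\,ds.$$

Then $\int_0^1z_\theta\,d\theta=0$ and $\beta_\theta(z_\theta)=1$. The fields $w_\theta$ are therefore periodic in $\theta$, supported in $K$, tangent to the level sets of $u$, and satisfy

$$\beta_\theta(\partial_\theta w_\theta)=a. \tag{7}$$

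**Step 4** For $\delta>0$ let $k_\theta=e^{\delta w_\theta}$ and

$$\phi(x)=h_\theta\circ k_\theta(x)\quad\text{with }\theta=u(x)/\delta.$$

Each $h_\theta\circ k_\theta$ preserves $u$. Hence $\phi$ is a diffeomorphism, with inverse $y\mapsto(h_\theta\circ k_\theta)^{-1}(y)$, $\theta=u(y)/\delta$.

We have $k_\theta=\mathrm{id}+\delta w_\theta+O(\delta^2)$ in the $C^1$ norm in $(\theta,x)$. By (6) and (7),

$$\phi^*\beta=k_\theta^*\beta_\theta+\delta^{-1}\beta_\theta(\partial_\theta k_\theta)\,du=\beta_\theta+a\,du+O(\delta).$$

It remains to choose, in this order, $u$ close to $\ell$, the loop close to the identity, and $\delta$ small. ■

**Lemma 3** *Let $(\beta_s)_{s\in[0,1]}$ be a smooth path of nowhere zero forms, independent of $s$ outside a compact set $K\subset U$. There are linear functions $\ell_1,\dots,\ell_p$ and smooth functions $a_1,\dots,a_p$ supported in $K$ such that the forms $\gamma_j=\beta_0+\sum_{i\le j}a_i\,d\ell_i$ satisfy*

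$$\gamma_p=\beta_1,\qquad\gamma_{j-1}\wedge d\ell_j\ne0\ \text{ on }\operatorname{supp}a_j .$$

*The supports can be taken arbitrarily small, and the polygonal path through the $\gamma_j$ arbitrarily close to $(\beta_s)$.*

**Proof** Fix $n+1$ covectors, any $n$ of which form a basis. There is $\theta_0>0$ such that every nonzero covector makes an angle larger than $\theta_0$ with at least $n$ of the lines that they span.

Take a fine partition of unity $(\zeta_i)$ near $K$ and a fine subdivision $(s_q)$ of $[0,1]$. Expand $\zeta_i(\beta_{s_{q+1}}-\beta_{s_q})$ in $n$ of the covectors, chosen so that their lines make an angle larger than $\theta_0/2$ with $\beta_{s_q}$ on $\operatorname{supp}\zeta_i$. List the resulting terms by increasing $q$.

In the $q$-th block the partial sums differ from $\beta_{s_q}$ by $O(s_{q+1}-s_q)$. This gives all the assertions. ■

**Proposition 1** *Let $(\beta_s)_{s\in[0,1]}$ be a smooth path of nowhere zero forms on $U$, with $\beta_0$ non-integrable. Suppose that it is independent of $s$ outside a relatively closed set $K\subset U$, not necessarily compact. For every continuous $\eta:U\to(0,\infty)$ there is a diffeomorphism $\phi$ of $U$, equal to the identity outside any prescribed neighborhood of $K$, such that*

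$$|\phi-\mathrm{id}|<\eta,\qquad|\phi^*\beta_0-\beta_1|<\eta .$$

**Proof** Take $0=\chi_0\le\chi_1\le\dots\le1$ in $C_c^\infty(U)$, eventually equal to $1$ on each compact set. Apply Lemma 3 successively to the paths $x\mapsto\beta_{(1-s)\chi_{k-1}(x)+s\chi_k(x)}(x)$. We obtain

$$\beta_1=\beta_0+\sum_{j\ge1}a_j\,d\ell_j,$$

with locally finite supports in $K$ and partial sums $\gamma_j$ as in that lemma. Choose a locally finite family of relatively compact neighborhoods $U_j$ of these supports, inside the prescribed neighborhood of $K$.

Decrease $\eta$ so that it is bounded, $1$-Lipschitz and smaller than the distance to $\mathbb R^n\setminus U$. We also require that, on $\operatorname{supp}a_j$, every covector within $\eta$ of $\gamma_{j-1}$ is independent of $d\ell_j$.

Put $\tilde\gamma_0=\beta_0$. Inductively, apply Lemma 2 in $U_j$ to $\tilde\gamma_{j-1}$, $\ell_j$ and $a_j$, with tolerance $2^{-j-1}\inf_{U_j}\eta$. Call $\phi_j$ the diffeomorphism and set $\tilde\gamma_j=\phi_j^*\tilde\gamma_{j-1}$. This form is non-integrable and $|\tilde\gamma_j-\gamma_j|\le\eta/2$, so the induction can continue.

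The maps $\phi_1\circ\dots\circ\phi_j$ are eventually independent of $j$ on each compact set. Their limit $\phi$ is an injective local diffeomorphism with $|\phi^*\beta_0-\beta_1|\le\eta/2$. Since $|\phi_j-\mathrm{id}|\le2^{-j-1}\eta$ and $\eta$ is $1$-Lipschitz,

$$|\phi-\mathrm{id}|\le\Big(\prod_{j\ge1}(1+2^{-j-1})-1\Big)\eta<\eta .$$

Extended by the identity, $\phi$ is a proper continuous injection of $\mathbb R^n$ into itself. By invariance of domain it is onto, so $\phi(U)=U$. ■

### 2.4 Flows with prescribed dynamics: general situation

**Definition 2** *Let $\mathcal E$ be a finite subset of a polytope $P$. A model with rest set $\mathcal E$ is a vector field $X$ on $P$ that is smooth and nowhere zero on $P\setminus\mathcal E$, strictly inward on $\partial P\setminus\mathcal E$, and satisfies $|X|\le L\operatorname{dist}(\cdot,\mathcal E)$ for some $L$.*

After multiplication by a positive function, the velocity field of an admissible distance is a model. Its indices are those of the equilibria, see appendix A. The next theorem is the converse.

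**Theorem 1** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. Let $X$ be a model on $\mathcal X$ with rest set $\mathcal E$, whose index at each equilibrium is the index of that equilibrium. For every $\varepsilon>0$ there are an admissible distance $\mathsf d$ and a homeomorphism $\phi$ of $\mathcal X$, which restricts to a diffeomorphism of $M$, such that:*

1. *For all $x,y$ we have $|\phi(x)-x|\le\varepsilon r(x)$ and $\big|\mathsf d(x,y)-|x-y|\big|\le\varepsilon$.*
2. *If $(x_t)$ is an equilibrium flow, then $y_t=\phi^{-1}(x_t)$ solves $\dot y=X(y)$ for $t\ge\varepsilon$. It does so for all $t\ge0$ if every action has weight at least $\varepsilon$ in $x_0$. In all cases $|\dot y|\le\max(1,L)\,r(y)$.*

**Proof** We may assume that $\varepsilon$ is small. It suffices to prove the assertions with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

**Step 1: the boundary.** For each $x\in M$ there is an interior point $q$ with $\alpha_x(q-x)<0$. The field $y\mapsto q-y$ is strictly inward, and improving near $x$. A partition of unity gives a smooth, improving, strictly inward field $Y$ on $M$. By (3) there is a metric $g_Y$ on $M$ with $g_YY=-\alpha$. Multiplying $Y$ and dividing $g_Y$ by a small positive function, we arrange that $|Y|\le r$ and $g_Y\ge I$.

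Apply Lemma 4 of the appendix to $X$ and $Y$, with the layer

$$\Lambda=\{x\in M:\min_ix_i<\eta(x)\}.$$

Extend $\eta$ by zero on $\mathcal E$ and put $\kappa(x)=x+2N\eta(x)(c-x)$. We take $\eta$ so small that $2N\eta\le\varepsilon r$ and $2N|\nabla\eta|\le\varepsilon$, and that the segment $[x,\kappa(x)]$ has $g_Y$-length at most $\varepsilon r(x)$. With the cutoff $\chi$ of that lemma, set

$$X_1=\chi Y+(1-\chi)X,\qquad g_1=\chi g_Y+(1-\chi)I,\qquad\alpha_1=-g_1X_1. \tag{8}$$

Near $\partial M$ we have $X_1=Y$ and $\alpha_1=\alpha$.

**Step 2: the diffeomorphism.** The fields $Y$ and $X_1$ have the same indices. By Lemma 5 they are joined by a smooth path $(Z_s)$ of nowhere zero fields on $M$, constant near $\partial M$. The forms

$$\alpha_s=-\big((1-s)g_Y+sg_1\big)Z_s \tag{9}$$

join $\alpha$ to $\alpha_1$ in the same way.

Apply Proposition 1 in the interior of $M$. We obtain a diffeomorphism $\phi$ of $M$, equal to the identity near $\partial M$, with $|\phi-\mathrm{id}|\le\varepsilon r$. It extends to a homeomorphism of $\mathcal X$ that fixes $\mathcal E$. We take $\phi^*\alpha$ so close to $\alpha_1$ that $\tilde g=g_1[X_1,\phi^*\alpha]$ is defined and

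$$(1-\varepsilon)^2g_1\le\tilde g\le(1+\varepsilon)^2g_1 .$$

The metric $g=\phi_*\tilde g$ then has the velocity field

$$V_g=\phi_*X_1. \tag{10}$$

**Step 3: the distance.** Let $\tilde{\mathsf d}(x,y)$ be the infimum of the $\tilde g$-lengths of Lipschitz paths from $x$ to $y$ in $\mathcal X$, where time spent in $\mathcal E$ counts for zero. Since $g_1\ge I$, we have $\tilde{\mathsf d}(x,y)\ge(1-\varepsilon)|x-y|$.

The map $\kappa$ is $(1+\varepsilon)$-Lipschitz. Its coordinates satisfy $\kappa_i(x)\ge2\eta(x)\ge\eta(\kappa(x))$, so its image lies outside $\Lambda$, where $g_1=I$. Join $x$ to $\kappa(x)$, follow $\kappa([x,y])$, and join $\kappa(y)$ to $y$. This gives

$$\tilde{\mathsf d}(x,y)\le(1+\varepsilon)^2|x-y|+\varepsilon(1+\varepsilon)\big(r(x)+r(y)\big).$$

Thus $\tilde{\mathsf d}$ induces the usual topology at the points of $\mathcal E$, as it does on $M$. It is a length distance on a compact space, hence geodesic.

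Define $\mathsf d(\phi(x),\phi(y))=\tilde{\mathsf d}(x,y)$. The two bounds on $\tilde{\mathsf d}$ give item 1. Admissibility and item 2 follow from (10) and Lemmas 1 and 4. ■

The second assertion of the next theorem uses one more generic assumption.

$(\mathbf H_3)$ Every equilibrium has index $+1$ or $-1$.

**Theorem 2** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$.*

1. *The game has a unique equilibrium $x^*$ if and only if, for some admissible distance, all equilibrium flows converge to the same point. One can then have*
$$|x_t-x^*|\le2e^{-t}|x_0-x^*|.$$
2. *Assume also $(\mathbf H_3)$, and let $\mathcal S$ be a nonempty set of equilibria of index $+1$. There is an admissible distance for which every flow converges to an equilibrium, the points of $\mathcal S$ are asymptotically stable, and the limit belongs to $\mathcal S$ for almost every $x_0$.*
3. *Conversely, an equilibrium that is asymptotically stable for an admissible distance has index $+1$.*

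*In items 1 and 2 the distance can be taken uniformly as close as desired to the Euclidean one.*

**Proof**

*Proof of item 1:* Equilibria are constant flows, so convergence to a single point implies uniqueness. If $\mathcal E=\{x^*\}$, take

$$X(x)=2(x^*-x)+|x-x^*|\,(c-x).$$

This field is strictly inward on $\partial M$, and $\dot r\le-r$ along its trajectories because $|c-x|\le1$. The indices agree, since both equal $1$. Apply Theorem 1 with $\varepsilon$ small.

*Proof of item 2:* We first build a model on a box. Choose a Morse function $f$ on $\mathbb R^2$, equal to $|y|^2/2$ for $|y|\ge1$, with one critical point for each equilibrium:

- a minimum for each point of $\mathcal S$;
- a saddle for each equilibrium of index $-1$;
- a maximum for each remaining equilibrium.

Since the indices add up to $1$, such a function is obtained from $|y|^2/2$ by creating minimum-saddle and saddle-maximum pairs.

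Let $\rho:\mathbb R^2\to[0,1]$ be smooth and vanish exactly at the critical points attached to equilibria on $\partial\mathcal X$. On $P=[-2,2]^2\times[0,2]\times[-1,1]^{n-3}$ consider

$$\dot y=-\nabla f(y),\qquad\dot w=-w+\rho(y)+|z|^2/n,\qquad\dot z=-z. \tag{11}$$

This is a model. Its zeros are the points $(y_j,\rho(y_j),0)$ with $\nabla f(y_j)=0$. A zero lies on $\partial P$ exactly when the corresponding equilibrium lies on $\partial\mathcal X$.

Adding a small positive constant to $\dot w$ moves the zeros inside $P$. This shows that their indices are $\operatorname{sign}\det D^2f(y_j)$, which are the required values. All trajectories of (11) converge. The zeros above minima are asymptotically stable, and the stable sets of the others have measure zero.

By Lemma 4 we can make the field radial near the boundary minus the zeros. The properties just listed are unaffected: each trajectory leaves the layer after a bounded time, during which its distance to the zeros changes by a bounded factor.

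We now transport this model to $\mathcal X$. For a polytope $\{l_i\ge0\}$ with $l_i$ affine, let $o$ be the minimizer of $b=\sum_i1/l_i$; we use $o$ as the center. The map

$$x\mapsto v/\sqrt{1+|v|^2},\qquad v=b(x)(x-o),$$

is a diffeomorphism of the interior onto the open unit ball. It preserves rays and extends to a homeomorphism of the closures.

Next, any two labelled finite configurations in the closed ball, with matching interior and boundary points, are related by a diffeomorphism that maps rays to rays near the sphere. Composing these maps gives a homeomorphism $\psi:P\to\mathcal X$ that sends each zero to its equilibrium. It is a diffeomorphism of the interiors and maps rays to rays near the boundary.

Near $\partial M$, the image of our field under $\psi$ is a positive multiple of $c-x$. After multiplication by a positive function it extends smoothly to $M$ and satisfies $|X|\le r$. The homeomorphism $\psi$ preserves oriented trajectories, hence also the indices (appendix A). Theorem 1 applies to $X$. Convergence, asymptotic stability and null sets are preserved by $\psi$, by $\phi$ and by the initial transient.

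*Proof of item 3:* This is the classical necessary condition [4, 13]. It is recalled in appendix A. ■

**Remark 1** *Multiplying $V_g$ by a positive function that is sufficiently flat at $\mathcal E$ gives a $C^\infty$ improving field on the whole simplex, with the same trajectories. So the convergence and stability statements of Theorem 2 also hold for smooth myopic adjustment dynamics in the sense of Swinkels [21], whose rest points are exactly the equilibria.*

### 2.5 Convergence of the numerical scheme: interior equilibrium

Theorem 1 gives no bound on the metric near $\mathcal E$, so it does not describe (2) for a fixed step and large times. For that purpose we assume:

$(\mathbf H_4)$ The equilibrium $x^*$ is unique and interior, $A=D\alpha(x^*)$ is invertible, and $A-A^{T}$ has rank at least $4$.

**Theorem 3** *Assume $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_4)$. There are an admissible distance, bi-Lipschitz equivalent to the Euclidean one, and constants $C,\lambda,\tau_0>0$ such that, for $\tau\le\tau_0$, every solution of (2) satisfies*

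$$|x_k^\tau-x^*|\le Ce^{-\lambda k\tau}|x_0^\tau-x^*|,\qquad k\ge0 .$$

**Proof** Put the origin at $x^*$ and take $X(x)=-x$. Let $X_1,g_1,\alpha_s$ be as in (8) and (9). Near $0$ we have $X_1=-x$, $g_1=I$ and $\alpha_1(x)=x$. We construct $\phi$ so that, near $0$, it commutes with $x\mapsto x/2$.

**Step 1: the linearized form.** Let $\alpha^0(x)=Ax$. Since $d\alpha^0$ has rank at least $4$, we have $\alpha^0\wedge d\alpha^0\ne0$ on $\mathbb R^n\setminus\{0\}$.

On a small sphere, follow the segment from $\alpha^0$ to $\alpha$ and then the path $(\alpha_s)$. Extend this by homogeneity of degree one. We obtain a path $(\omega_s)$ of nowhere zero forms on $\mathbb R^n\setminus\{0\}$, from $\alpha^0$ to $x$.

Carry out the proof of Lemma 3 on the compact quotient of $\mathbb R^n\setminus\{0\}$ by $x\mapsto2x$. This gives $\ell_j,a_j,\gamma_j$, $1\le j\le p$, with $a_j(2x)=2a_j(x)$. Each $a_j$ is supported in the disjoint dyadic dilates of one small ball, on which $|x|$ varies by a factor less than $2$.

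At the $j$-th stage, apply Lemma 2 in this ball and copy the diffeomorphism to its dilates. For any $\varepsilon>0$ we obtain diffeomorphisms $\phi_j$ commuting with $x\mapsto2x$, such that $\Psi_j=\phi_1\circ\dots\circ\phi_j$ satisfies

$$|\Psi_j^*\alpha^0-\gamma_j|\le\varepsilon|x|,\qquad0\le j\le p. \tag{12}$$

**Step 2: truncation.** Let $\rho_j=2^{-j}\rho_0$. Define $\phi_j'$ and $a_j'$ by keeping only the dilates contained in $\{|x|<\rho_j\}$. Put

$$\Psi_j'=\phi_1'\circ\dots\circ\phi_j',\qquad\gamma_j'=\alpha+\sum_{i\le j}a_i'\,d\ell_i,\qquad\beta=(\Psi_p')^*\alpha .$$

By induction, $\Psi_j'=\Psi_j$ and $a_i'=a_i$ for $i\le j$, both on $\{|x|<\rho_j/2\}$ and on the dilates kept at stage $j$. Outside these dilates, $\Psi_j'=\Psi_{j-1}'$ and $a_j'=0$.

Moreover $\alpha-\alpha^0=O(|x|^2)$, and the derivative of $\Psi_p'$ is bounded independently of $\rho_0$. Choosing $\varepsilon$ and then $\rho_0$ small, we deduce from (12) that $|\beta-\gamma_p'|\le2\varepsilon|x|$. The polygonal path $\beta,\gamma_p',\dots,\gamma_0'=\alpha$ then consists of nowhere zero forms on $M$.

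**Step 3: the rest of the simplex.** Continue this polygonal path by $(\alpha_s)$. This joins $\beta$ to $\alpha_1$. Near $0$ we have $|\beta-\alpha_1|\le3\varepsilon|x|$.

Restrict the path to a very small sphere $\Sigma$ around $0$. Up to short segments at the ends, its first part is close to $(\omega_s)$ run backwards. Its second part is homotopic to $(\omega_s)$, as one sees by varying the radius of the sphere. On $\Sigma$ the whole path is therefore homotopic, with fixed ends, to the segment from $\beta$ to $\alpha_1$.

Let $\alpha_2=\zeta\beta+(1-\zeta)\alpha_1$, where the cutoff $\zeta$ equals $1$ near the ball bounded by $\Sigma$ and is supported in a slightly larger ball. Append the segment from $\alpha_1$ to $\alpha_2$. The resulting path restricts to a contractible loop on $\Sigma$. By homotopy extension, $\beta$ and $\alpha_2$ are joined by a path of nowhere zero forms that is constant near $0$ and near $\partial\mathcal X$.

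Proposition 1 gives a diffeomorphism $\phi''$, with compact support in the interior of $M$, such that $(\phi'')^*\beta$ is as close to $\alpha_2$ as we wish. Put $\phi=\Psi_p'\circ\phi''$. Then $\phi^*\alpha(X_1)<0$ on $M$, and $\phi^*\alpha(X_1)\le-|x|^2/2$ near $0$.

The first derivatives of $\phi^{\pm1}$ are bounded and their second derivatives are $O(1/|x|)$. By (3), the metric $g=\phi_*\big(g_1[X_1,\phi^*\alpha]\big)$ satisfies

$$C^{-1}I\le g\le CI,\qquad|\nabla g(x)|\le C/|x|. \tag{13}$$

Its distance is admissible and bi-Lipschitz equivalent to the Euclidean one. The field $V_g=\phi_*X_1$ is Lipschitz, and its semiflow satisfies $|S_tx|\le Ce^{-t}|x|$.

**Step 4: the scheme.** One step of (2) moves $x$ by $O(\tau|x|)$. At that scale $g$ varies by $O(\tau)$, by (13). The proof of (5) therefore gives, uniformly on $\mathcal X$,

$$x_{k+1}^\tau=x_k^\tau+\tau V_g(x_k^\tau)+O(\tau^{3/2}|x_k^\tau|).$$

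Choose $T$ with $Ce^{-T}\le1/4$. Gronwall's lemma gives $|x_k^\tau-S_{k\tau}x_0^\tau|\le C_T\sqrt\tau\,|x_0^\tau|$ for $k\tau\le T+1$. For small $\tau$, the distance to $x^*$ is thus at least halved every $\lceil T/\tau\rceil$ steps, and it grows by a bounded factor in between. ■

### 2.6 Smooth metrics

We now ask what remains true when $g$ must be smooth on all of $\mathcal X$.

Suppose first that the equilibrium is unique and interior, and put it at the origin. Let $\mathcal V$ be the set of inward $C^1$ fields $Z$ that vanish only at $0$ and for which $-DZ(0)$ has no eigenvalue in $(-\infty,0]$. Each $Z\in\mathcal V$ defines a loop of maps $\partial\mathcal X\to\mathbb R^n\setminus\{0\}$, made of three legs:

- the segment from $b\mapsto b$ to $b\mapsto-DZ(0)b$;
- the maps $b\mapsto-Z(sb)/s$, for $0<s\le1$;
- the segment from $b\mapsto-Z(b)$ back to $b\mapsto b$.

For $n\ge4$ the fundamental group of this space of maps is $\pi_n(S^{n-1})=\mathbb Z/2$. It is generated by a full turn of rotations in a plane [23]. We denote by $h(Z)\in\mathbb Z/2$ the class of the loop.

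Let $Q$ be a scalar product such that the eigenvalues of $Q^{-1}D\alpha(0)$ have positive real parts. Smooth admissible metrics with $g(0)=Q$ exist, by (3) and a partition of unity. The segment between the velocity fields of two of them lies in $\mathcal V$. These fields therefore share one class, which we denote $h(Q)$.

**Theorem 4** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$.*

1. *Let $g_0$ be a smooth metric on $\mathcal X$ for which the flows starting in some nonempty open set converge to an equilibrium $x^*$. For every $\varepsilon>0$ there is a smooth metric, equal to $g_0$ near $\partial\mathcal X\cup\mathcal E$, for which this holds on a set of relative volume at least $1-\varepsilon$.*
2. *Let the equilibrium $x^*$ be unique and interior, and let $Q$ be as above. There is a smooth admissible metric with $g(x^*)=Q$ whose flows all converge to $x^*$ if and only if $h(Q)=0$.*

**Proof**

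*Proof of item 1:* For a smooth metric, the computation of Lemma 1 shows that the flows follow the $g$-projection of $V_g$ onto the tangent cone of $\mathcal X$.

Let $U$ be the interior of $M$ and let $B$ be a small open ball, relatively compact in $U$, in the basin of $x^*$. The set $U$ contains a smoothly embedded closed ball of nearly full volume. By the disc theorem [10], there is an isotopy $(\psi_s)$ with compact support in $U$ such that $\psi_1(B)$ contains a compact set of relative volume $1-\varepsilon$.

Apply Proposition 1 to the path $(\psi_s)_*\alpha$ and put $\Psi=\phi\circ\psi_1$. For a small tolerance, $\Psi(B)$ still contains that compact set, and $\Psi^*\alpha(V_{g_0})<0$ on $U$. The metric

$$g=\Psi_*\big(g_0[V_{g_0},\Psi^*\alpha]\big)$$

equals $g_0$ near $\partial\mathcal X\cup\mathcal E$ and satisfies $V_g=\Psi_*V_{g_0}$. So $\Psi$ maps the flows of $g_0$ to those of $g$.

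*Proof of item 2:* Let $Z$ be a smooth inward field whose semiflow $S_t$ converges everywhere to $0$, and such that the eigenvalues of $DZ(0)$ have negative real parts. Then

$$Z_t=\frac{S_t-\mathrm{id}}{1-e^{-t}},\qquad0<t<\infty,$$

extends to a $C^1$-continuous path in $\mathcal V$ from $Z$ to $-\mathrm{id}$. Hence $h(Z)=0$, which proves necessity.

Conversely, suppose that $h(Q)=0$. Take a smooth admissible $g_0$ with $g_0(0)=Q$, and put $Y=V_{g_0}$. A positive definite quadratic form decreases along $Y$ near $0$. It also decreases along $X=\zeta Y-(1-\zeta)x$, where $\zeta$ is a cutoff of small support equal to $1$ near $0$.

Lemma 4 turns $X$ into a globally convergent field $X_1$, equal to $Y$ near $0$ and near $\partial\mathcal X$. By the first part, $h(X_1)=0=h(Y)$. The two loops have the same first and last legs, so their middle legs are homotopic with fixed ends. This gives a path $(Z_s)$ of nowhere zero fields on $M$ from $Y$ to $X_1$, which can be taken smooth and constant near $0$ and near $\partial\mathcal X$.

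Apply Proposition 1 to $-g_0Z_s$ and take $g=\phi_*\big(g_0[X_1,\phi^*\alpha]\big)$. ■

## 3 Applications

### 3.1 Generic games and matrix games

**Corollary 1** *Let $N\ge5$. Assumptions $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_3)$ hold for a residual set of $F\in C^\infty(\mathcal X;\mathbb R^N)$. They also hold for $F(x)=Bx$, for almost every $N\times N$ matrix $B$. Theorems 1 and 2 therefore apply to these games.*

**Proof** An equilibrium is *regular* if the unused actions are strictly more costly than the used ones, and if the restriction of $\alpha$ to its supporting face has a nondegenerate zero there. Regular equilibria are isolated and have index $\pm1$. The games with only regular equilibria form an open set.

By Sard's theorem on each face, this set contains $F+b$ for almost every $b\in\mathbb R^N$. So it is dense. It also contains almost every matrix game, because $Bx+b=(B+b\mathbf 1^{T})x$ on $\mathcal X$.

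The jets with $\alpha\ne0$ and $d\alpha|_{\ker\alpha}=0$ form a submanifold of codimension $\binom{n-1}2\ge3$. Those with $\alpha=0$ have codimension $n$. By transversality, $\{\alpha\wedge d\alpha=0\}$ has dimension at most $n-3$ for a residual set of $F$.

In a matrix game $d\alpha$ is constant, and its rank is at least $4$ for almost every $B$. Then $\alpha\wedge d\alpha$ vanishes only where $\alpha$ does. ■

At a regular interior equilibrium, the rank condition in $(\mathbf H_4)$ is likewise open and dense.

### 3.2 A coordination game with a small cyclic term

Take $N=5$ and, with indices modulo $5$,

$$F_i(x)=-x_i+\sigma(x_{i+1}-x_{i-1}).$$

For $\sigma=0$ the equilibria are the $31$ uniform laws on nonempty sets of actions. All are regular, and the barycenter $c$ has index $+1$. The function $|x|^2$ increases along every nonconstant equilibrium flow, so $c$ attracts no other point, whatever the admissible distance. Assumption $(\mathbf H_2)$ therefore cannot be dropped from Theorem 2.

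For small $\sigma\ne0$ the equilibria persist with their indices, $c$ is still one of them, and $d\alpha$ has rank $4$. By Theorem 2 there is an admissible distance for which $c$ is asymptotically stable and attracts almost every initial state. This holds although the game has five strict pure equilibria.

### 3.3 Games with rotating costs

Put the origin at the barycenter and let $R_\vartheta$ be the rotation by the angle $\vartheta$ in a fixed plane. Consider the game defined by

$$\alpha(x)=R_{\vartheta(|x|)}\,x. \tag{14}$$

Here $\vartheta$ is smooth and nondecreasing, vanishes near $0$, and equals $2\pi$ beyond a small radius. We require $\vartheta'>0$ at the radius $\rho_*$ where $\vartheta=\pi$. This game and all $C^1$-close games have a unique equilibrium, which is interior.

**Proposition 2** *For every smooth game in a $C^1$-neighborhood of (14):*

1. *If $N=3$, there is an open set of initial states from which the flow does not converge to the equilibrium, for any admissible distance.*
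2. *If $N\ge5$, no smooth admissible metric makes all flows converge to the equilibrium.*

**Proof**

*Proof of item 1:* In polar coordinates $\alpha=\rho\cos\vartheta\,d\rho+\rho^2\sin\vartheta\,d\varphi$. Near $\rho=\rho_*$, the curves tangent to $\ker\alpha$ solve $d\rho/d\varphi=-\rho\tan\vartheta(\rho)$. The circle $\rho=\rho_*$ is a hyperbolic periodic solution, so it persists under perturbation. Along it, every vector $v$ with $\alpha(v)<0$ points outward. No equilibrium flow can enter the disc that it bounds.

*Proof of item 2:* The symmetric part of $D\alpha(x^*)$ is positive definite. Thus $h(Q)$ is defined for every $Q$, and by continuity it does not depend on $Q$. The Euclidean metric is admissible, and for (14) its loop is a full turn of rotations. So $h(Q)\ne0$, also for nearby games. The necessity part of Theorem 4, which does not use $(\mathbf H_2)$, concludes. ■

Item 1 shows that Theorems 1, 2 and 3 fail on an open set of games with three actions. Item 2 shows that, for every $N\ge5$, the metric in Theorem 3 cannot in general be smooth at the equilibrium. We do not know whether these theorems hold for generic games with four actions.

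## A Notations

Let $P=\{l_i\ge0\}\subset\mathbb R^n$ be a compact polytope with nonempty interior, the $l_i$ being affine. A field $Z$ is *inward* if $dl_i(Z)\ge0$ wherever $l_i=0$. It is *strictly inward* where these inequalities are strict.

Let $\Pi$ be the Euclidean projection onto $P$. For a continuous inward field $Z$, the extension

$$\hat Z(x)=Z(\Pi x)+\Pi x-x,\qquad x\in\mathbb R^n,$$

has the same zeros as $Z$. The *index* of an isolated zero is the local degree of $-\hat Z$. It is invariant under homotopies of inward fields that have no zero on the relative boundary of an isolating neighborhood. When the zeros are finitely many, their indices add up to $1$. If $Z=f-\mathrm{id}$ with $f:P\to P$, the index is the fixed point index of $f$, which is invariant under topological conjugacy [7].

The *index of an equilibrium* is its index as a zero of $Z_0(x)=\Pi(x-\alpha(x))-x$, with $P=\mathcal X$. Since $\alpha(Z_0)\le-|Z_0|^2$, this field is improving. By linear homotopy, every continuous inward improving field that vanishes on $\mathcal E$ has the same indices.

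Let $X$ be a model with semiflow $S_t$, and suppose that no periodic orbit passes near the zero $x^*$. Let $T>0$ be continuous. The homotopy $(S_{sT(x)}x-x)/s$ shows that the index of $x^*$ is the fixed point index of $x\mapsto S_{T(x)}x$. It depends only on the values of this map on the relative boundary of a small neighborhood.

This has two consequences. First, the index is preserved by homeomorphisms that map oriented trajectories to oriented trajectories. Second, it equals $+1$ if $x^*$ is asymptotically stable, because $S_T$ is then close to a constant near $x^*$ for large $T$.

### A.1 Modification of a model near the boundary

**Lemma 4** *Let $X$ be a model on $P$ with rest set $\mathcal E$, and put $r=\operatorname{dist}(\cdot,\mathcal E)$. Let $Y$ be smooth on $P\setminus\mathcal E$ and strictly inward on $\partial P\setminus\mathcal E$, with $|Y|=O(r)$. Let $\varepsilon>0$.*

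*Suppose that $\eta>0$ is smooth on $P\setminus\mathcal E$, with $\eta+|\nabla\eta|$ below a sufficiently small positive continuous function. Let $\chi:P\setminus\mathcal E\to[0,1]$ be smooth, equal to $1$ near $\partial P\setminus\mathcal E$, and zero outside $\Lambda=\{\min_il_i<\eta\}$.*

*Then $X_1=\chi Y+(1-\chi)X$ is a model with the same rest set and indices as $X$. Its trajectories never enter $\Lambda$ from outside, and lie outside $\Lambda$ for $t\ge\varepsilon$.*

Such functions $\eta$ are obtained by summing a locally finite partition of unity with small positive coefficients.

**Proof** Let $|X|,|Y|\le Lr$. We may assume that $\varepsilon\le1$ and $e^{L\varepsilon}\le2$. On each compact shell $K_k=\{2^{-k-1}\le r\le2^{-k+2}\}$ there is $c_k>0$ such that

$$dl_i(X)\ge2c_k,\qquad dl_i(Y)\ge2c_k\qquad\text{wherever }l_i\le c_k.$$

We require $\eta\le\varepsilon c_k$ and $Lr|\nabla\eta|\le c_k$ on $K_k$.

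On $K_k\cap\{l_i\le\eta\}$, every convex combination of $X$ and $Y$ then increases $l_i-\eta$ at a rate at least $c_k$. So the segment from $X$ to $X_1$ creates no zero and preserves the indices, and $\Lambda$ cannot be entered.

A trajectory starting with $2^{-k}\le r\le2^{-k+1}$ stays in $K_k$ up to time $\varepsilon$. Initially $l_i-\eta\ge-\varepsilon c_k$, so $l_i\ge\eta$ for all $i$ by that time. ■

### A.2 Relationship between indices and homotopies

**Lemma 5** *Let $Y,Z$ be models on $\mathcal X$ with the same rest set $\mathcal E$ and the same indices, which coincide near $\partial M$. They are joined by a smooth path of nowhere zero fields on $M$, constant near $\partial M$.*

**Proof** Cut $\mathcal X$ by parallel hyperplanes $H_j$ that avoid $\mathcal E$, so that each convex slab contains exactly one point of $\mathcal E$. A closed ball with one point removed, whether interior or on the boundary, strongly deformation retracts onto what remains of its boundary. Hence $M$ strongly deformation retracts onto the union of $\partial M$ and of the discs $D_j=H_j\cap\mathcal X$. It suffices to construct a homotopy on each $D_j$, fixed on $\partial D_j$.

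Consider the boundary of a large half ball cut out by $H_j$. On this sphere $\hat Y$ and $\hat Z$ have the same degree, because the enclosed indices agree. They also coincide outside $D_j$. By Hopf's theorem they are homotopic on $D_j$, relative to $\partial D_j$, as maps into $\mathbb R^n\setminus\{0\}$.

We obtain a continuous homotopy on $M$, fixed on $\partial M$. Near $\partial M$ it stays close to $Y=Z$, so a linear cutoff makes it constant there. Whitney approximation makes it smooth. ■
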